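# Sharp Step-Size Conditions for Stochastic Gradient Descent for Linear Inverse Problems in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which prescribed non-increasing step-sizes make stochastic gradient descent (SGD) converge in norm for linear inverse problems in Banach spaces. Let the solution space be $s$-convex, let the residual be raised to a power $q<s$, and put $\gamma=s/(s-q)$. SGD converges almost surely on all finite systems if and only if $\sum\mu_k=\infty$ and $k\mu_k^\gamma\to0$. When infinite systems are admitted, the second condition becomes $\sum\mu_k^\gamma<\infty$. For $q=s$ both reduce to $\mu_k\to0$. These criteria weaken the conditions of Jin and Kereta, and are exact in every $L^r(0,1)$, $1<r<\infty$. For finite systems the same step-sizes give the regularising property almost surely and uniformly in the noise. No smoothness of the spaces is assumed.

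## 1 Introduction

We study randomised iterations for a consistent system of linear operator equations
$$A_ix=y_i,\qquad i\in\mathcal I,\tag{1.1}$$
where the $A_i:\mathcal X\to\mathcal Y_i$ are bounded operators between real Banach spaces. The system may be ill-posed, and the measured data may satisfy only $\|y_i^\delta-y_i\|\le\delta$. Stochastic gradient descent (SGD) draws one index $i_k$ at random and sets
$$\xi_k=\xi_{k-1}-\mu_kA_{i_k}^*\jmath_q(A_{i_k}x_{k-1}-y_{i_k}),\qquad x_k=\mathcal J^*(\xi_k).\tag{1.2}$$
Here $\mu_k>0$ is a prescribed step-size, $\jmath_q$ is a sub-gradient of $\frac1q\|\cdot\|^q$, and $\mathcal J^*$ inverts the duality map of $\mathcal X$ with power $p$. This is a stochastic form of the Landweber method of Schöpfer, Louis and Schuster [11].

Jin and Kereta [5] analysed (1.2) for finite systems on a smooth, $p$-convex space $\mathcal X$. They proved almost sure convergence under
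$$\sum_k\mu_k=\infty,\qquad\sum_k\mu_k^{p/(p-1)}<\infty,\tag{1.3}$$
first for $q=p$ [5, Theorem 3.8], and then for $1<q\le2$ with a further bound on the step-sizes [5, Theorem 3.13]. For $q=p$ and uniformly smooth solution and data spaces, they also obtained the regularising property in expectation [5, Theorem 4.3].

For Hilbert data spaces, strongly convex penalties and $q=2$, the step-sizes need not decay. This was shown by Q. Jin, Lu and Zhang [8], and stopping rules and rates were developed in [4, 7]. Nonlinear problems are treated in [3, 6]. Gu et al. [3] allow uniformly smooth data spaces and $q\ne p$, but their step-sizes depend on the residual in a way that cancels the difference between the exponents. Bajpai, Mittal and Giri [1] reach non-smooth data spaces for a damped method with adaptive step-sizes, under a compactness assumption. To our knowledge, the step-sizes that (1.2) really requires have not been identified. There are two obstacles.

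1. When $q$ is smaller than the power of convexity of $\mathcal X$, a step overshoots once the residual is small, and the error can grow. Super-martingale arguments need this growth to be summable.
2. The usual proofs of norm convergence bound each residual by the sum of all residuals, which ties them to finite systems.

We overcome both. Let $\mathcal X$ be $s$-convex and $1\le q\le p\le s$, so that $p$ need not match the geometry of $\mathcal X$. For non-increasing step-sizes, almost sure convergence on a whole class of problems is equivalent to $\sum\mu_k=\infty$ together with the following condition, cf. Theorem 5.3.

| | all finite systems | all systems |
|---|---|---|
| $q<s$ | $k\mu_k^{s/(s-q)}\to0$ | $\sum_k\mu_k^{s/(s-q)}<\infty$ |
| $q=s$ | $\mu_k\to0$ | $\mu_k\to0$ |

Sufficiency holds without monotonicity, cf. Theorems 3.3 and 3.7. In the setting of [5], where $s=p$, the admissible exponents in $\mu_k=\mu_0k^{-\beta}$ grow from $1-1/p<\beta\le1$ to the exact range $1-q/p<\beta\le1$. For the values $p=2$, $q=1.9$ used in the experiments of [5], the threshold drops from $0.5$ to $0.05$. We also identify the limit for every initial guess. Theorem 4.1 gives the regularising property for arbitrary data spaces, almost surely and uniformly in the noise.

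Several ideas have precedents. For one equation in a Hilbert space, with $q=1$ and data space $\ell^\infty$, iteration (1.2) is a greedy expansion with prescribed coefficients in the sense of Temlyakov [13]. In that case Valiullin and Valiullin [14] proved convergence for $\mu_k=o(k^{-1/2})$ and gave a divergent example with $\mu_k\asymp k^{-1/2}$. This is the closest antecedent of our criterion for finite systems. Bounding the error by the residual times the accumulated coefficients is a device from greedy approximation [2]. Comparison with an approximate source element is used in [7], and windows containing every index are used for products of projections in [9]. Our descent lemma refines [5, Lemma 3.6].

Section 2 collects facts about Banach spaces. Section 3 treats exact data, and Section 4 noisy data. Section 5 constructs the counterexamples and states the exact criteria. A sampling lemma is proved in the Appendix.

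We write $r^*=r/(r-1)$, $a\vee b=\max\{a,b\}$, $0^0=1$ and $t_n=\sum_{k\le n}\mu_k$. The letter $C$ denotes deterministic constants. They may depend on the exact problem, the exponents, the sampling law, $\xi_0$ and the step-size sequence. They never depend on the iteration number, the noise, or the accuracy parameter $\epsilon$ used below. We abbreviate "almost surely" to a.s.

## 2 Preliminaries on Banach spaces

### 2.1 Duality map

A Banach space $\mathcal X$ is *$s$-convex*, $2\le s<\infty$, if there is $c>0$ such that $1-\frac12\|x+z\|\ge c\|x-z\|^s$ for all unit vectors $x,z$. Such a space is reflexive, and its dual is $s^*$-smooth. For example, $L^r$ and $\ell^r$ are $(r\vee2)$-convex for $1<r<\infty$.

Fix $1<p\le s$. The functional $\phi(\xi)=\frac1{p^*}\|\xi\|^{p^*}$ is differentiable on $\mathcal X^*$. Its derivative is the duality map $\mathcal J^*:\mathcal X^*\to\mathcal X$, and $x=\mathcal J^*(\xi)$ satisfies $\|\xi\|=\|x\|^{p-1}$. We use two classical inequalities.

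**Theorem 2.1.** *Let $\mathcal X$ be $s$-convex and $1<p\le s$.*

*(i) (Xu and Roach [15]; see also [12, Chapter 2].) There is $G>0$ such that, for all $\xi,\zeta\in\mathcal X^*$,*
$$\|\mathcal J^*(\xi)-\mathcal J^*(\zeta)\|\le G(\|\xi\|\vee\|\zeta\|)^{p^*-s^*}\|\xi-\zeta\|^{s^*-1}.\tag{2.1}$$

*(ii) (Pisier [10].) Every finite martingale difference sequence $(d_k)$ in $\mathcal X^*$ satisfies $\mathbb E\|\sum_kd_k\|^{s^*}\le C\sum_k\mathbb E\|d_k\|^{s^*}$.*

Integrating (2.1) along a segment gives
$$\phi(\xi-h)\le\phi(\xi)-\langle h,\mathcal J^*(\xi)\rangle+G(\|\xi\|+\|h\|)^{p^*-s^*}\|h\|^{s^*}.\tag{2.2}$$
We note the identity $(p-1)(p^*-s^*)=(s-p)/(s-1)$.

On the data spaces we need only the relations $\langle\jmath_q(v),v\rangle=\|v\|^q$ and $\|\jmath_q(v)\|\le\|v\|^{q-1}$. They hold in every Banach space, for every $q\ge1$ and every selection $\jmath_q$.

### 2.2 Bregman distance

Since $\mathcal X$ may fail to be smooth, we express the Bregman distance through the dual variable:
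$$B_p(\xi,\widehat x)=\phi(\xi)-\langle\xi,\widehat x\rangle+\tfrac1p\|\widehat x\|^p\ge0.$$
For smooth $\mathcal X$, this is the distance between $\mathcal J^*(\xi)$ and $\widehat x$ used in [5].

**Lemma 2.2.** *Fix $\widehat x\in\mathcal X$ and write $B=B_p(\cdot,\widehat x)$. For all $\xi,\zeta\in\mathcal X^*$ and $x=\mathcal J^*(\xi)$,*

*(i) $B(\xi)\le B(\zeta)+\langle\xi-\zeta,x-\widehat x\rangle$;*

*(ii) $(1\vee\|x\|)^p\le C(1+B(\xi))$;*

*(iii) $\|x-\widehat x\|^p\le C(B(\xi)+B(\xi)^{p/s})$.*

*Proof.* The functional $B$ is convex with derivative $x-\widehat x$ at $\xi$, which gives (i). Part (ii) follows from $B(\xi)\ge\frac1{p^*}\|x\|^p-\|x\|^{p-1}\|\widehat x\|$ and Young's inequality. It implies (iii) when $B(\xi)>1$.

If $B(\xi)\le1$, take $h$ with $\|h\|=\tau\in(0,1]$ and $\langle h,x-\widehat x\rangle=\tau\|x-\widehat x\|$. By (2.2) and (ii),
$$0\le B(\xi-h)\le B(\xi)-\tau\|x-\widehat x\|+C\tau^{s^*}.$$
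Choosing $\tau=B(\xi)^{1/s^*}$, or letting $\tau\to0$ if $B(\xi)=0$, gives $\|x-\widehat x\|\le CB(\xi)^{1/s}$. ∎

## 3 Convergence analysis for exact data

The following assumption is in force from now on.

**Assumption 3.1.** *The space $\mathcal X$ is $s$-convex, $1\le q\le p\le s$ and $p>1$. The $\mathcal Y_i$ are arbitrary Banach spaces, $\|A_i\|\le L$ for all $i$ and some $L>0$, and (1.1) has a solution. The indices $i_k$ are independent with common law $\pi$. Either $\mathcal I$ is finite or countable and each index has positive probability, or $\mathcal X$ is separable and the maps $(i,x)\mapsto\|A_ix\|$ and $(i,x)\mapsto A_i^*\jmath_q(A_ix-y_i)$ are jointly measurable.*

Introduce the continuous seminorm and its null space
$$|z|_\pi=\Big(\int\|A_iz\|^q\,d\pi(i)\Big)^{1/q},\qquad\mathcal N=\{z:|z|_\pi=0\}.$$
The set $\mathcal S$ of elements solving $\pi$-almost every equation is a translate of $\mathcal N$. Given $\xi_0\in\mathcal X^*$ and $x_0=\mathcal J^*(\xi_0)$, let $x^\dagger$ be the unique minimiser of $\frac1p\|x\|^p-\langle\xi_0,x\rangle$ over $\mathcal S$. The optimality condition provides a sub-gradient $\xi^\dagger$ of $\frac1p\|\cdot\|^p$ at $x^\dagger$ with
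$$\xi^\dagger-\xi_0\in\mathcal N^\perp,\qquad B_p(\xi^\dagger,x^\dagger)=0.\tag{3.1}$$
If $\xi_0\in\mathcal N^\perp$, then $x^\dagger$ is the minimum norm solution. For finite systems, reflexivity shows that $\mathcal N^\perp$ is the norm closure of $\sum_i\operatorname{range}(A_i^*)$, so this is the range condition of [5].

The possible overshoot of step $k$ is measured by
$$\omega_k=\begin{cases}\mu_k^\gamma,\quad\gamma=\dfrac{s}{s-q},&\text{if }q<s,\\[2mm]\mathbf 1_{\{\mu_k>\mu_*\}},\quad\mu_*=(4GL^{p^*})^{1-p},&\text{if }q=s.\end{cases}$$

With a view to Section 4, the descent property is stated for (1.2) run with data satisfying $\|y_i^\delta-y_i\|\le\delta\le1$ for all $i$. Exact data correspond to $\delta=0$. We write
$$r_k=\|A_{i_k}x_{k-1}-y_{i_k}^\delta\|,\qquad g_k=A_{i_k}^*\jmath_q(A_{i_k}x_{k-1}-y_{i_k}^\delta),\qquad\Delta_k=B_p(\xi_k,x^\dagger).$$

**Lemma 3.2.** *If the step-sizes are bounded, then*
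$$\Delta_k\le\Delta_{k-1}-\tfrac12\mu_kr_k^q+C\omega_k(1+\Delta_{k-1})+C\mu_k\delta^q,\tag{3.2}$$
$$\|\mu_kg_k\|^{s^*}\le C(\mu_kr_k^q+\omega_k).\tag{3.3}$$
*These inequalities hold a.s., and along every index sequence if $\mathcal I$ is finite.*

*Proof.* Since $A_{i_k}x^\dagger=y_{i_k}$, Young's inequality gives
$$\langle g_k,x_{k-1}-x^\dagger\rangle\ge r_k^q-\delta r_k^{q-1}\ge\tfrac34r_k^q-C\delta^q.$$
Put $m=1\vee\|x_{k-1}\|$, and let $Q$ be the last term of (2.2) for $\xi=\xi_{k-1}$ and $h=\mu_kg_k$. By Lemma 2.2(ii), inequality (3.2) follows once we show that $Q\le\frac14\mu_kr_k^q+C\omega_km^p$.

We have $r_k\le Cm$ and $\|g_k\|\le Lr_k^{q-1}$. As $q\le p$, this gives $\|\xi_{k-1}\|+\|\mu_kg_k\|\le Cm^{p-1}$.

If $q<s$, set $\theta=\frac{s(q-1)}{q(s-1)}\in[0,1)$. Then
$$Q\le Cm^{\frac{s-p}{s-1}}(\mu_kr_k^{q-1})^{s^*}=C(\mu_kr_k^q)^\theta\Big(\mu_k^\gamma m^{\frac{q(s-p)}{s-q}}\Big)^{1-\theta}.$$
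The last exponent of $m$ is at most $p$, so Young's inequality gives the bound on $Q$. The same identity with $m=1$ gives (3.3).

If $q=s$, then $p=s$ and
$$Q=G\|\mu_kg_k\|^{p^*}\le GL^{p^*}\mu_k^{p^*-1}\,\mu_kr_k^q.$$
This yields (3.3). The right-hand side is at most $\frac14\mu_kr_k^q$ if $\mu_k\le\mu_*$, and at most $Cm^p$ otherwise. ∎

### 3.1 Convergence for general systems

To avoid comparing individual residuals, we split the dual iterate into a drift and a martingale, and show that the martingale converges in norm.

**Theorem 3.3.** *Let $\delta=0$, $\sum_k\mu_k=\infty$ and $\sum_k\omega_k<\infty$. Then $\Delta_k\to0$ and $\|x_k-x^\dagger\|^p\to0$, a.s. and in expectation.*

*Proof.* The hypotheses imply that the step-sizes are bounded. By (3.2), $1+\Delta_k\le(1+C\omega_k)(1+\Delta_{k-1})$. Iterating this bound and then summing (3.2), we find that a.s.
$$\sup_k\Delta_k\le C,\qquad\sum_k\mu_kr_k^q\le C,\qquad\Delta_k\le\Delta_n+C\sum_{l>n}\omega_l\quad(k\ge n).\tag{3.4}$$
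Put $z_k=x_{k-1}-x^\dagger$ and $R_k=|z_k|_\pi$. The sequence $(z_k)$ is bounded. Since $\mathbb Er_k^q=\mathbb ER_k^q$, the sum $S=\sum_k\mu_kR_k^q$ is a.s. finite.

Let $\bar g_k=\mathbb E[g_k\mid i_1,\dots,i_{k-1}]$. By Hölder's inequality,
$$|\langle\bar g_k,z\rangle|\le R_k^{q-1}|z|_\pi\qquad\text{for all }z\in\mathcal X.\tag{3.5}$$
Consider the martingale $M_n=\sum_{k\le n}\mu_k(g_k-\bar g_k)$. By (3.3), (3.4) and Theorem 2.1(ii), it is a Cauchy sequence in the Bochner space $L^{s^*}$. By Doob's maximal inequality it converges a.s. in norm to some $M_\infty$.

We have $\bar g_k\in\mathcal N^\perp$ by (3.5). Moreover, $A_i$ vanishes on $\mathcal N$ for $\pi$-almost every $i$; in the separable case one checks this on a countable dense subset of $\mathcal N$. Hence $g_k\in\mathcal N^\perp$ and $M_\infty\in\mathcal N^\perp$ a.s.

Fix a path with all these properties. Lemma 2.2(i) with $\zeta=\xi^\dagger$, followed by (3.5) and Hölder's inequality, gives
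$$\Delta_{n-1}\le\langle\xi_0-\xi^\dagger-M_{n-1},z_n\rangle+S^{1-1/q}\,t_n^{1/q}R_n.\tag{3.6}$$
The Abel–Dini theorem gives $\sum_n\mu_n/t_n=\infty$. Since $S<\infty$, we have $t_nR_n^q\to0$ along a subsequence. Along a further subsequence $z_n$ converges weakly to some $z$, and $z\in\mathcal N$ because $|\cdot|_\pi$ is weakly lower semicontinuous. The right-hand side of (3.6) then tends to $\langle\xi_0-\xi^\dagger-M_\infty,z\rangle$, which vanishes by (3.1).

Thus $\liminf_n\Delta_n=0$, and (3.4) gives $\Delta_n\to0$. Bounded convergence and Lemma 2.2(iii) give the remaining claims. ∎

For $s=p$, condition (1.3) implies $\sum\omega_k<\infty$, since $\mu_k\to0$ and, when $q<p$, also $\gamma\ge p^*$. Theorem 3.3 therefore contains [5, Theorems 3.8 and 3.13].

### 3.2 Convergence for finite systems

Let $\mathcal I=\{1,\dots,N\}$. The overshoots now need not be summable. It suffices that
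$$t_n\to\infty\qquad\text{and}\qquad\frac1{t_n}\sum_{k\le n}t_k\omega_k\to0.\tag{3.7}$$

**Lemma 3.4.** *Let $t_n\to\infty$. Then (3.7) holds if $\sum\omega_k<\infty$, and also if $q<s$ and $k\mu_k^\gamma\to0$.*

*Proof.* The first claim is Kronecker's lemma. In the second case $t_k=O(k^{1-1/\gamma})$, so $t_k\mu_k^{\gamma-1}\to0$. The quotient in (3.7) is the average of this null sequence with weights $\mu_k$. ∎

Assume (3.7). Then $\omega_n\to0$, so $\bar\mu=\sup_k\mu_k$ is finite. For $W\subset\mathbb N$, call $\mu(W)=\sum_{k\in W}\mu_k$ the weight of $W$. Define blocks of iterations by
$$T_j=2^j\bar\mu,\qquad n_0=0,\qquad n_{j+1}=\min\{n:t_n-t_{n_j}\ge T_j\},\qquad\mathcal B_j=\{n_j+1,\dots,n_{j+1}\}.$$
Then $T_j\le\mu(\mathcal B_j)\le2T_j$, and $T_j/2\le t_k\le4T_j$ for $k\in\mathcal B_j$, $j\ge1$. Hence (3.7) implies
$$\eta_j:=\sum_{k\in\mathcal B_j}\omega_k\to0.$$

Let $h_j$ be the smallest $h$ for which $\{k\in\mathcal B_j:\mu_k\le h\}$ carries at least half the weight of $\mathcal B_j$. The steps with $\mu_k\ge h_j$ also carry at least half of it. Therefore
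$$T_jh_j^{\gamma-1}\le2\eta_j\qquad\text{if }q<s.\tag{3.8}$$

The next lemma, proved in the Appendix, is the only probabilistic ingredient in the finite case.

**Lemma 3.5.** *There is a random integer $j_0$, determined by $(i_k)$, $(\mu_k)$ and $\pi$, with $\mathbb E[K^{j_0}]<\infty$ for every $K>1$ and with the following property. For all $j\ge j_0$ and all non-negative numbers $(d_k)_{k\in\mathcal B_j}$, there is an interval $W\subset\mathcal B_j$ such that*
$$\mu(W)\le Ch_j,\qquad\sum_{k\in W}d_k\le C\frac{h_j}{T_j}\sum_{k\in\mathcal B_j}d_k,\qquad\mu(\{k\in W:i_k=i\})\ge\frac{h_j}{C}\quad\text{for every }i.$$

We use it to show that the error, augmented by a fading memory of past residuals, contracts from one block to the next.

**Proposition 3.6.** *Let $\mathcal I$ be finite and let (3.7) hold. There are $C,\alpha>0$ and, for each $\epsilon\in(0,1]$, an integrable random variable $Z_\epsilon$ that is finite on $\{j_0<\infty\}$, such that on this event*
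$$\Delta_n\le Z_\epsilon t_n^{-\alpha}+C(\epsilon+\delta^qt_n).\tag{3.9}$$
*The bound holds simultaneously for all $\delta\in[0,1]$, all data with noise level $\delta$, and all $n>n_1$ with $\delta^qt_n\le1$.*

*Proof.* Let $n\in\mathcal B_J$ and $\nu=\delta^qt_n\le1$. Only blocks $j\le J$ are considered, so $\delta^qT_j\le2\nu$. Put $\vartheta=2^{-1/q}$, $U_{-1}=0$ and
$$D_j=\sum_{k\in\mathcal B_j}\mu_kr_k^q,\qquad U_j=\sum_{l=0}^j\vartheta^{j-l}D_l,\qquad e_j=\eta_j(1+\Delta_{n_j})+\nu.$$

*Step 1: descent within a block.* The $\eta_j$ are bounded. Thus (3.2) and the discrete Gronwall inequality give $1+\Delta_k\le C(1+\Delta_{n_j})$ for $k\in\mathcal B_j$. Summing (3.2), we obtain
$$\Delta_b+\frac12\sum_{a<k\le b}\mu_kr_k^q\le\Delta_a+Ce_j,\qquad n_j\le a\le b\le n_{j+1}.\tag{3.10}$$
By Lemma 2.2(ii), the number $m=\max_{n_j\le k\le n_{j+1}}(1\vee\|x_k\|)$ satisfies $m^q\le m^p\le C(1+\Delta_{n_j})$.

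*Step 2: an iterate at which all residuals are small.* Let $j\ge j_0$ and $\varrho=(D_j/T_j)^{1/q}$. Apply Lemma 3.5 with $d_k=\mu_kr_k^q$, and write $W=\{a+1,\dots,b\}$. Then $\sum_{k\in W}\mu_kr_k^q\le Ch_j\varrho^q$. Each index has weight at least $h_j/C$ in $W$, so for every $i$ there is $k\in W$ with $i_k=i$ and $r_k\le C\varrho$.

For every $k\in W$, Hölder's inequality gives
$$\|\xi_{k-1}-\xi_a\|\le L\sum_{l\in W}\mu_lr_l^{q-1}\le Ch_j\varrho^{q-1}.$$
By (2.1), it follows that
$$\|x_{k-1}-x_a\|\le C\big(m^{s-p}h_j\varrho^{q-1}\big)^{1/(s-1)}.$$
For $q=s$ this is at most $C\varrho$. For $q<s$ it is at most $C(\varrho+mh_j^{1/(s-q)})$, by $m^{s-p}\le m^{s-q}$ and Young's inequality. Since $q/(s-q)=\gamma-1$, (3.8) gives $T_j(mh_j^{1/(s-q)})^q\le Ce_j$.

If $i_k=i$, then $\|A_i(x_a-x^\dagger)\|\le r_k+\delta+L\|x_{k-1}-x_a\|$. In both cases we conclude that
$$R:=\max_i\|A_i(x_a-x^\dagger)\|\le C\Big(\frac{D_j+e_j}{T_j}\Big)^{1/q}.\tag{3.11}$$

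*Step 3: from residuals to the error.* By (3.1) and the continuity of $B_p(\cdot,x^\dagger)$, there are $w_i\in\mathcal Y_i^*$ such that $\zeta=\xi_0+\sum_iA_i^*w_i$ satisfies $B_p(\zeta,x^\dagger)\le\epsilon$. Put $K_\epsilon=\sum_i\|w_i\|$. Lemma 2.2(i), the update rule and Hölder's inequality on each block give
$$\Delta_a\le\epsilon+\Big(K_\epsilon+\sum_{k\le a}\mu_kr_k^{q-1}\Big)R\le\epsilon+\Big(K_\epsilon+\sum_{l\le j}(2T_l)^{1/q}D_l^{1-1/q}\Big)R.$$
Inserting (3.11) and using Young's inequality, we get
$$\Delta_a\le\epsilon+CK_\epsilon\vartheta^j(1+D_j+e_j)+C\sum_{l\le j}\vartheta^{j-l}(D_l+D_j+e_j).$$
Note that $D_j\le U_j$. If $K_\epsilon\vartheta^j\le\epsilon$, then together with (3.10) this yields
$$\Delta_{n_{j+1}}\le C(\epsilon+U_j+e_j).\tag{3.12}$$

*Step 4: contraction.* Define $V_j=\Delta_{n_j}+\frac\vartheta2U_{j-1}$. Since $U_j=\vartheta U_{j-1}+D_j$, inequality (3.10) gives, for every $j\le J$,
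$$V_{j+1}+\frac{1-\vartheta}2U_j\le V_j+Ce_j.\tag{3.13}$$
Whenever (3.12) holds, we also have $V_{j+1}\le C(\epsilon+U_j+e_j)$. Eliminating $U_j$, we find $c,C_1>0$, independent of $\epsilon$, such that
$$(1+2c)V_{j+1}\le V_j+C_1\big(\epsilon+\eta_j(1+V_j)+\nu\big).$$
Choose a deterministic $j_\epsilon$ such that $K_\epsilon\vartheta^j\le\epsilon$ and $\eta_j\le\min\{\epsilon,c/C_1\}$ for all $j\ge j_\epsilon$. Put $j_1=j_0\vee j_\epsilon$ and $2^{-\alpha}=(1+c)/(1+2c)$. Then
$$V_{j+1}\le2^{-\alpha}V_j+C(\epsilon+\nu),\qquad j_1\le j\le J.$$
For the earlier blocks, (3.13) gives $1+V_{j+1}\le C(1+V_j)$. Hence, whether or not $J\ge j_1$,
$$V_J+\eta_J\le C^{j_1+1}2^{-\alpha J}+C(\epsilon+\nu).$$
Finally, (3.10) gives $\Delta_n\le C(V_J+\eta_J+\nu)$, and $t_n\le4\bar\mu2^J$. This proves (3.9) with $Z_\epsilon=C^{j_1+1}$, which is integrable by Lemma 3.5. ∎

**Theorem 3.7.** *Let $\mathcal I$ be finite, let $\delta=0$, and let (3.7) hold. Then $\Delta_k\to0$ and $\|x_k-x^\dagger\|^p\to0$, a.s. and in expectation. The exceptional null set can be chosen to depend only on $(\mu_k)$ and $\pi$.*

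*Proof.* Let $n\to\infty$ and then $\epsilon\to0$ in (3.9), either on the event $\{j_0<\infty\}$ or after taking expectations. Convergence of the norms follows from Lemma 2.2(iii) and Jensen's inequality. ∎

## 4 Regularising property

The proof of [5, Theorem 4.3] compares noisy with exact iterates, and so needs continuous duality maps. Proposition 3.6 involves no such comparison. We now mark the noisy iterates by a superscript $\delta$ and consider the worst-case error
$$\mathcal E(\delta,k)=\sup\Big\{B_p(\xi_k^\delta,x^\dagger)+\|x_k^\delta-x^\dagger\|^p:\ \max_i\|y_i^\delta-y_i\|\le\delta\Big\}.$$
The supremum is taken for each index sequence separately, so the noise may be chosen with knowledge of the sampled indices. The result depends only on $i_1,\dots,i_k$, and is therefore measurable.

**Theorem 4.1.** *Let $\mathcal I$ be finite and let (3.7) hold. If the stopping indices satisfy*
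$$k(\delta)\to\infty\qquad\text{and}\qquad\delta^q\sum_{l\le k(\delta)}\mu_l\to0\qquad\text{as }\delta\searrow0,$$
*then $\mathcal E(\delta,k(\delta))\to0$ a.s. and in expectation.*

*Proof.* For small $\delta$, Proposition 3.6 applies with $n=k(\delta)$. Its right-hand side does not depend on $y^\delta$. Hence, on $\{j_0<\infty\}$,
$$\limsup_{\delta\searrow0}\ \sup_{y^\delta}B_p(\xi_{k(\delta)}^\delta,x^\dagger)\le C\epsilon.$$
Since $Z_\epsilon$ is integrable, the same bound holds for the expectation of the supremum. Let $\epsilon\to0$, and apply Lemma 2.2(iii) and Jensen's inequality. ∎

The theorem covers $L^1$ and $L^\infty$ data spaces, and every $q\in[1,p]$. For $q=s$ it also covers constant step-sizes $\mu_k\le\mu_*$.

## 5 Sharpness of the step-size conditions

In the two constructions below, $q<s$ and $(\mu_k)$ is non-increasing. We put
$$\sigma_k=\mu_{k+1}^{1/(s-q)},\qquad\text{so that}\qquad\sigma_k^s=\mu_{k+1}^\gamma,\qquad\mu_{k+1}\sigma_k^{q-1}=\sigma_k^{s-1}.\tag{5.1}$$
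The space $\mathcal X$ is $\ell^s$ over a countable set, where
$$\mathcal J^*(\xi)=\|\xi\|^{p^*-s^*}\,|\xi|^{1/(s-1)}\operatorname{sign}\xi\tag{5.2}$$
coordinatewise. The data are zero, so $\mathcal S=\mathcal N$. Unit vectors of $\ell^s$ and $\ell^{s^*}$ are denoted by the same symbols. One coordinate $e_*$, on which no equation acts, serves to control the scalar factor in (5.2).

### 5.1 A system of two equations

**Theorem 5.1.** *If $\limsup_kk\mu_k^\gamma>0$, there are bounded operators $A_1,A_2:\ell^s\to\ell^\infty$, an initial guess and a selection $\jmath_q$ such that SGD with uniform sampling satisfies $\limsup_k\operatorname{dist}(x_k,\mathcal S)>0$ a.s. If $(\mu_k)$ is strictly decreasing, this holds for every selection.*

*Proof.* We first prescribe an iterate for every possible history, and then build operators that produce these iterates.

*Step 1: the iterates.* By monotonicity and the hypothesis, there are $c_0>0$ and positive integers $m_j$ with $m_{j+1}\ge3m_j$ and
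$$d_j:=(c_0/m_j)^{1/s}\le\sigma_{3m_j}.$$
Fix $a\in(0,1)$ so small that
$$(1+a)(a+\tfrac12)<1,\qquad(1+a)^2<(\tfrac32)^{1/q}.\tag{5.3}$$

Let $\mathcal T$ be the set of finite words in the letters $1,2$, and let $|v|$ be the length of $v$. A word is a *switch* if it has at least two letters and its last two letters differ. Let $\widehat v$ be the longest prefix of $v$ that is not a switch; prefixes include $v$ itself.

If $m_j<|v|<3m_j$, let $\mathcal D(v)$ be the set of prefixes $w$ of $v$ that are switches and satisfy
$$m_j<|w|\le2m_j,\qquad|v|<|w|+m_j.$$
For all other lengths put $\mathcal D(v)=\emptyset$. Thus a switch at a time in $(m_j,2m_j]$ leaves a deposit, which is removed $m_j$ steps later. Each step creates or removes at most one deposit, and only switches create one.

Let $\ell^s$ have the unit vectors $e_*$ and $e_v,e_v',e_v''$ for $v\in\mathcal T$. Define
$$z_v=\sigma_{|v|}\big(e_v+2^{-1/s}e'_{\widehat v}\big)+a^{1/s}d_j\sum_{w\in\mathcal D(v)}e''_w,\qquad\xi_v=\Lambda e_*+z_v^{s-1},$$
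where the power is taken coordinatewise. By (5.2),
$$x_v:=\mathcal J^*(\xi_v)=\lambda_v\big(\Lambda^{1/(s-1)}e_*+z_v\big),\qquad\lambda_v=\big(\Lambda^{s^*}+\|z_v\|^s\big)^{(p^*-s^*)/s^*}.$$
Since $\|z_v\|^s\le\frac32\sigma_0^s+c_0$, we can fix $\Lambda\ge1$ so large that $1\le\lambda_v\le(1+a)\lambda_w$ for all $v,w$.

*Step 2: the operators.* For $|v|=k$ and $i\in\{1,2\}$, put
$$h_{vi}=\frac{\xi_v-\xi_{vi}}{\sigma_k^{s-1}},\qquad E_{vi}=\frac{\langle h_{vi},z_v\rangle}{\sigma_k},\qquad\theta_k=\Big(\frac{\sigma_{k+1}}{\sigma_k}\Big)^{s-1}\le1.$$
The functional $h_{vi}$ is the sum of three parts:

- the part $e_v-\theta_ke_{vi}$;
- the part $2^{-1/s^*}(1-\theta_k)e'_{\widehat v}$ if $vi$ is a switch, and $2^{-1/s^*}(e'_{\widehat v}-\theta_ke'_{vi})$ otherwise;
- at most one deposit coordinate, with coefficient of modulus at most $a^{1/s^*}$, positive for a removal and negative for a creation.

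It follows that $E_{vi}\ge1$, and that $E_{vi}\ge\frac32$ if $vi$ is not a switch. Set
$$f_{vi}=(\lambda_vE_{vi})^{1/q-1}h_{vi},\qquad A_ix=(\langle f_{wi},x\rangle)_{w\in\mathcal T}\in\ell^\infty(\mathcal T).$$
Each $f_{vi}$ has at most five non-zero entries, all of modulus at most one. Hence $\|A_i\|\le5$. By (5.1),
$$\langle f_{vi},x_v\rangle=(\lambda_vE_{vi})^{1/q}\sigma_k,\qquad\xi_{vi}=\xi_v-\mu_{k+1}\langle f_{vi},x_v\rangle^{q-1}f_{vi}.\tag{5.4}$$

*Step 3: row $v$ of $A_ix_v$ is maximal.* For $w\ne v$ we have
$$Q_w:=\frac{|\langle f_{wi},x_v\rangle|}{\langle f_{vi},x_v\rangle}=\Big(\frac{\lambda_v}{\lambda_w}\Big)^{1-1/q}\frac{|\langle h_{wi},z_v\rangle|/\sigma_k}{E_{wi}^{1-1/q}E_{vi}^{1/q}}.$$
The deposit coordinates of $z_v$ are at most $a^{1/s}\sigma_k$. We distinguish three cases.

(a) Suppose $wi\ne v$. The three parts of $h_{wi}$ contribute at most $0$, $\frac12$ and $a$ to $|\langle h_{wi},z_v\rangle|/\sigma_k$. By (5.3), $Q_w\le(1+a)(a+\frac12)<1$.

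(b) Suppose $wi=v$ and $v$ is a switch. Then
$$\langle h_{wi},z_v\rangle/\sigma_k=-\theta_{k-1}+\tfrac12(1-\theta_{k-1})-a'$$
with $0\le a'\le a$, and this has modulus at most $1+a$. The word $vi=wii$ is not a switch. By (5.3), $Q_w\le(1+a)^2(\frac32)^{-1/q}<1$.

(c) Suppose $wi=v$ and $v$ is not a switch. Then $\langle h_{wi},z_v\rangle/\sigma_k=-\frac32\theta_{k-1}$, and $E_{wi},E_{vi}\ge\frac32$. No deposit was created, so $\|z_v\|\le\|z_w\|$ and $\lambda_v\le\lambda_w$. Hence $Q_w\le\theta_{k-1}\le1$.

The norm of $A_ix_v$ is therefore attained at $v$, and at no other word except possibly its parent. Choose $\jmath_q(u)=\|u\|^{q-1}\operatorname{sign}(u_v)\,\mathrm{ev}_v$, with $\mathrm{ev}_v$ the coordinate functional, whenever $v$ is the unique longest word at which $u$ attains its norm. Elsewhere choose any sub-gradient. For strictly decreasing step-sizes we have $\sup_{w\ne v}Q_w<1$, so the sub-gradient at $A_ix_v$ is unique and no choice is involved.

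By (5.4), SGD started at $\xi_\emptyset$ produces $\xi_k=\xi_{i_1\cdots i_k}$.

*Step 4: divergence.* Let $v$ and $v'$ be the histories at times $2m_j$ and $3m_j$. The functionals $\xi_v-\xi_{v'}$ belong to $\mathcal N^\perp$ and are bounded uniformly in $j$. We have $\mathcal D(v')=\emptyset$, and $z_{v'}\le z_v$ on the support of $z_v$. Therefore
$$C\operatorname{dist}(x_v,\mathcal S)\ge\langle\xi_v-\xi_{v'},x_v\rangle\ge ac_0\frac{|\mathcal D(v)|}{m_j}.$$
The events $\{i_k\ne i_{k-1}\}$ are independent with probability $\frac12$. By the strong law of large numbers, the right-hand side tends a.s. to $ac_0/2$. ∎

When $p=s$ we may take $\Lambda=0$. If also $\mu_k\to0$, then $\xi_{3m_j}\to0$, whence $\xi_0\in\mathcal N^\perp$. So the range condition of [5] does not restore convergence.

### 5.2 An infinite system of scalar equations

**Theorem 5.2.** *If $\sum_k\mu_k^\gamma=\infty$, there are a system on $\ell^s$ with $\mathcal Y_i=\mathbb R$, satisfying Assumption 3.1, and an initial guess such that $\limsup_k\operatorname{dist}(x_k,\mathcal S)=\infty$ a.s.*

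*Proof.* Choose integers $n_j$ such that
$$H_j:=2^{-j-1}\sum_{k<n_j}\sigma_k^s\to\infty.$$
Let $\Gamma_j$, $j\ge1$, be disjoint sets with $|\Gamma_j|=jn_j^2$. The coordinates of $\ell^s$ are $*$, $0$ and the elements of the $\Gamma_j$.

An index is a pair $i=(c,u)$ with independent components. The number $u$ is uniform on $[1,2]$. The coordinate $c$ equals $0$ with probability $\frac12$, and with probability $2^{-j-1}$ it is uniform on $\Gamma_j$. Put
$$f_0=e_0,\qquad f_c=e_0+e_c\ \ (c\ne0),\qquad A_{(c,u)}x=u^{1/q}\langle f_c,x\rangle,\qquad\xi_0=e_*+e_0.$$
Then $\mathcal S=\mathbb Re_*$, and the iteration reads
$$\xi_{k+1}=\xi_k-u_{k+1}b_kf_{c_{k+1}},\qquad b_k=\mu_{k+1}\jmath_q(\langle f_{c_{k+1}},x_k\rangle).$$

Let $\zeta_k$ be coordinate $0$ of $\xi_k$, and put $v_k=|\zeta_k|/\sigma_k^{s-1}$ and $\kappa=(q-1)/(s-1)<1$. Coordinate $*$ never changes, so the scalar factor in (5.2) is at least one. If $\zeta_k\ne0$, then (5.1) gives
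$$|b_k|\ge\sigma_k^{s-1}v_k^\kappa\qquad\text{whenever $c_{k+1}$ equals $0$ or has not been drawn before.}\tag{5.5}$$

*Step 1: $v_k$ is rarely small.* For real $\zeta,b$ with $M=|\zeta|\vee|b|>0$, we claim that
$$\mathbb P(|\zeta-ub|\le\tau M)\le8\tau\qquad\text{for all }\tau>0.$$
If $|b|\ge M/4$, the event confines $u$ to an interval of length at most $8\tau$. Otherwise $|\zeta-ub|>M/2$, and the claim is immediate.

With $\log^-t=0\vee\log(1/t)$, it follows that $\mathbb E\log^-(|\zeta-ub|/M)\le8$. Since $u_{k+1}$ is independent of $(\zeta_k,b_k)$, induction shows that $\zeta_k\ne0$ a.s.

The quantity $(|\zeta_k|\vee|b_k|)/\sigma_k^{s-1}$ is always at least $v_k$. By (5.5), it is at least $v_k^\kappa$ when $c_{k+1}=0$. As $\sigma_{k+1}\le\sigma_k$, we get
$$\mathbb E\log^-v_{k+1}\le8+\frac{1+\kappa}2\,\mathbb E\log^-v_k.$$
These expectations are therefore bounded, and
$$\mathbb P(v_k<\tau)\le\frac C{\log(1/\tau)},\qquad0<\tau<1.\tag{5.6}$$

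*Step 2: accumulation in $\Gamma_j$.* Let $\chi_k=\mathbf 1_{\{c_{k+1}\in\Gamma_j\}}$ and
$$F_j=\sum_{k<n_j}\chi_k\sigma_k^s,\qquad F_j'=\sum_{k<n_j}\chi_k\sigma_k^s\mathbf 1_{\{v_k<H_j^{-1/4}\}}.$$
The variable $F_j$ has mean $H_j$ and variance at most $\sigma_0^sH_j$. Since $\chi_k$ is independent of $v_k$, (5.6) gives $\mathbb EF_j'\le CH_j/\log H_j$ for large $j$. Thus $(F_j-F_j')/H_j\to1$ in probability.

With probability at least $1-1/j$, no element of $\Gamma_j$ is drawn twice during the first $n_j$ steps. On this event, (5.2), (5.5) and $\kappa s^*\le2$ give, for large $j$,
$$\operatorname{dist}(x_{n_j},\mathcal S)^s\ge\sum_{k<n_j}\chi_k\sigma_k^sv_k^{\kappa s^*}\ge H_j^{-1/2}(F_j-F_j').$$
Hence $\operatorname{dist}(x_{n_j},\mathcal S)\to\infty$ in probability, and a.s. along a subsequence. ∎

### 5.3 Exact criteria

The constructions transfer to every $s$-convex space whose dual contains $\ell^{s^*}$ isometrically. This includes $L^r(0,1)$, $1<r<\infty$, with $s=r\vee2$. The required subspace is spanned by disjointly supported functions if $r\ge2$, and by independent Gaussian variables if $r<2$.

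**Theorem 5.3.** *Let $\mathcal X$ be $s$-convex, and let $\mathcal X^*$ contain $\ell^{s^*}$ isometrically. Let $1\le q\le p\le s$, $p>1$, and let $(\mu_k)$ be non-increasing. Call $(\mu_k)$ admissible for a class of systems if $x_k\to x^\dagger$ a.s. for every system in the class, every initial guess and every selection $\jmath_q$.*

*(i) If $q<s$, then $(\mu_k)$ is admissible for finite systems if and only if $\sum\mu_k=\infty$ and $k\mu_k^\gamma\to0$.*

*(ii) If $q<s$, then $(\mu_k)$ is admissible for all systems satisfying Assumption 3.1 if and only if $\sum\mu_k=\infty$ and $\sum\mu_k^\gamma<\infty$.*

*(iii) If $q=s$, then $(\mu_k)$ is admissible for either class if and only if $\sum\mu_k=\infty$ and $\mu_k\to0$.*

*If the respective condition fails, the class contains a problem for which $\limsup_k\operatorname{dist}(x_k,\mathcal S)>0$ a.s.*

*Proof.* Sufficiency follows from Theorems 3.3 and 3.7 and Lemma 3.4.

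For necessity, first take a unit vector $e^*\in\mathcal X^*$ and the single operator $Ax=\lambda\langle e^*,x\rangle$. If $\sum\mu_k<\infty$, let $y=\lambda$ and $\xi_0=0$, where $\lambda>0$ satisfies $\lambda(2\lambda)^{q-1}\sum\mu_k\le2^{1-p}$. By induction $\|x_k\|\le\frac12$ for all $k$, whereas every solution has norm at least one.

If $q=s$ and $\inf\mu_k>0$, let $y=0$, $\xi_0=e^*$ and $\lambda^p\inf\mu_k\ge3$. Then $\xi_k=(1-\lambda^p\mu_k)\xi_{k-1}$, and $\operatorname{dist}(x_k,\mathcal S)=\|\xi_k\|^{p^*-1}\to\infty$.

It remains to transfer Theorems 5.1 and 5.2 to $\mathcal X$. Let $I:\ell^{s^*}\to\mathcal X^*$ be a linear isometry and $P=I^*:\mathcal X\to\ell^s$. Differentiating $\phi(I\xi)=\phi(\xi)$ gives $P\mathcal J^*(I\xi)=\mathcal J^*(\xi)$. Consequently, SGD for the operators $A_iP$, started at $I\xi_0$, has dual iterates $I\xi_k$, and $P$ maps its primal iterates to $x_k$. Since $P$ is a contraction that maps solutions to solutions, the distance of the new iterates to their solution set is at least $\operatorname{dist}(x_k,\mathcal S)$. ∎

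**Remark 5.4.**

(i) The two criteria for $q<s$ differ. The schedule $\mu_k=(k\log(k+1))^{-1/\gamma}$ succeeds on every finite system, but produces unbounded iterates on some infinite one.

(ii) An extension beyond $p$-convex spaces is suggested in [5, Remark 3.11]. For $q=p<s$, condition (1.3) guarantees convergence in all $s$-convex spaces exactly when $s\le p^2$. Indeed, $s\le p^2$ is equivalent to $\gamma\ge p^*$, and then Theorem 3.3 applies. Otherwise $\mu_k=k^{-1/\gamma}$ satisfies (1.3), and Theorem 5.1 applies.

(iii) Necessity is a worst-case statement, and is proved for non-increasing step-sizes. Theorem 5.1 uses the data space $\ell^\infty$. We do not determine whether finite systems with Hilbert data spaces admit larger step-sizes.

## Appendix A. Proof of Lemma 3.5

Consider a block with $2^j\ge4N$. The steps $k\in\mathcal B_j$ with $\mu_k\le h_j$ have total weight at least $T_j/2$. Go through them in increasing order, and close a group as soon as its weight reaches $h_j$. Every completed group has weight in $[h_j,2h_j)$, so there are at least $\lfloor T_j/(4h_j)\rfloor$ groups.

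Combine consecutive groups, $N$ at a time, into $K_j$ bundles, where
$$K_j=\Big\lfloor\frac{T_j}{4Nh_j}\Big\rfloor\ge\frac{T_j}{8Nh_j}\ge\frac{2^j}{8N}.$$
The smallest interval containing a bundle is called a window. The windows are deterministic and pairwise disjoint.

Let $\pi_0=\min_i\pi(\{i\})$. In a group of weight $w$, the weight of the steps with $i_k=i$ lies in $[0,w]$ and has mean at least $\pi_0w$. It is therefore at least $\pi_0w/2$ with probability at least $\pi_0/2$.

Call a window *good* if, for every $i$, index $i$ receives weight at least $\pi_0h_j/2$ in the $i$-th group of the bundle. Windows are good independently of one another, each with probability at least $\varpi=(\pi_0/2)^N$. By Hoeffding's inequality, the probability that fewer than $\varpi K_j/2$ windows are good is at most
$$\exp(-\varpi^2K_j/2)\le\exp\big(-\varpi^22^j/(16N)\big).$$
Let $j_0$ be the least integer with $2^{j_0}\ge4N$ such that this happens for no $j\ge j_0$. The tail of $j_0$ decays doubly exponentially, so $\mathbb E[K^{j_0}]<\infty$ for every $K>1$.

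Now let $j\ge j_0$, and let $g\ge\varpi T_j/(16Nh_j)$ be the number of good windows. Since they are disjoint, fewer than $g/3$ of them have $\mu(W)>3\mu(\mathcal B_j)/g$. Likewise, fewer than $g/3$ have $\sum_{k\in W}d_k>3g^{-1}\sum_{k\in\mathcal B_j}d_k$. Any remaining good window has the three required properties. ∎
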